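\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\K}{{\sf K}}
\renewcommand{\S}{{\sf S}}
\renewcommand{\H}{{\sf H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ops}{\mathcal{O}}
\newcommand{\now}{\mathsf{now}\,}
\newcommand{\nxt}{\mathsf{next}\,}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Log}{\mathit{Log}}
\newcommand{\s}{\mathbf{s}}

\begin{document}

\title{Knowing How to Change Nothing:\\ \vspace{1mm}
\Large An Arity Lower Bound for Interpolation\\ in the Epistemic Logic of Know-How}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized the logic of distributed knowledge, coalition strategies, and coalition know-how. We determine what this logic needs in order to have Craig interpolation, for any finite nonempty set of agents. For each $k\ge2$, we give a valid implication with $k$ shared variables that has no interpolant even if one adds all automorphism-invariant modalities of arity less than $k$, infinite conjunctions, and fixed points. The bound is exact. In contrast, the fragment without strategies and the fragment without know-how both have interpolation. We then prove interpolation for an extension in which goals may compare consecutive states and some members of a coalition supply only information. It is the least extension with interpolation among those whose modalities are unaffected by splitting states and by allowing agents to abstain.
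\end{abstract}

\section{Introduction}

A technician $a$ has to press one of the buttons on a control panel. Behind the panel, out of her sight, are $k$ switches, and each button may move some of them. Does she know how to leave all of the switches as they are?

Let us ask this question in the logic of Naumov and Tao~\cite{nt18}. There, $\K_C\phi$ says that $\phi$ is distributed knowledge of coalition $C$, formula $\S_C\phi$ says that $C$ can force $\phi$ in one step, and $\H_C\phi$ says that $C$ knows how to force it. Let $p_i$ mean that switch $i$ is on. The technician's goal compares two states, while the argument of $\H_a$ describes only one. A logbook closes this gap. The formula
\begin{equation}\label{log}
\Log_C(\bar q)=\K_C\bigwedge_{i\le k}\big((p_i\to\S_\varnothing q_i)\wedge(\neg p_i\to\S_\varnothing\neg q_i)\big)
\end{equation}
says that $C$ knows that, whatever happens, the entries $q_1,\dots,q_k$ will record the present positions of the switches. Given such a logbook, the goal is to make the switches agree with it. Any other faithful logbook would do as well, so the first formula below implies the second:
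\begin{align*}
\phi_k&=\Log_a(\bar q)\wedge\H_a\textstyle\bigwedge_{i\le k}(p_i\leftrightarrow q_i),\\
\psi_k&=\Log_a(\bar q')\to\H_a\textstyle\bigwedge_{i\le k}(p_i\leftrightarrow q'_i).
\end{align*}

\subsection{Interpolants}

By the completeness theorem of~\cite{nt18}, the implication $\phi_k\to\psi_k$ is provable. The informal argument for it passes through a statement that mentions neither logbook: the technician knows how to change nothing. An intermediate statement that uses only the shared variables is called an {\em interpolant}.

If a modal language lacks an interpolant, one can try to add a modality, such as common knowledge, a counting modality, a past-time modality, or a multi-step strategic modality. Our first result rules out all of these at once. We allow as a modality {\em any} operation on sets of states that respects the automorphisms of the underlying frame. It need not be monotone, first-order definable, or computable. Theorem~\ref{arity theorem} says that, for $k\ge2$, the implication $\phi_k\to\psi_k$ has no interpolant built from modalities with fewer than $k$ arguments, even with the help of infinite conjunctions and fixed points. One modality with $k$ arguments is enough. In particular, no finite set of modalities gives the logic interpolation.

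The obstacle comes from having $\S$ and $\H$ together, which is the distinctive feature of~\cite{nt18}. The fragment with only $\K$ and $\S$ has interpolation, and so does the fragment with only $\K$ and $\H$ (Theorem~\ref{bimodal theorem}).

\subsection{Incognito Members}

The example suggests allowing goals that refer to both the present state and the next one. With two or more agents, something else is missing too. Consider the valid implication
$$
\K_{a,b}\S_\varnothing r\wedge\H_a(r\to p)\;\to\;\big(\H_b r'\to\H_{a,b}(r'\wedge p)\big).
$$
The intermediate statement here is that $a$ and $b$ together know a vote by which $a$ {\em alone} ensures $p$. Agent $b$ supplies information and keeps her vote for another purpose. In their conclusion, Naumov and Tao call such members of a coalition ``incognito'' and propose them for future study.

We denote by $\Phi^+$ the language with both additions. Theorem~\ref{interpolation theorem} says that $\Phi^+$ has interpolation. Call a modality {\em stable} if it is unaffected by splitting states into indistinguishable copies and by letting agents leave their votes to chance. All modalities of $\Phi^+$ are stable. Theorem~\ref{least theorem} says that every extension of the trimodal language by stable modalities that has interpolation expresses all of $\Phi^+$. Finally, Theorem~\ref{incognito theorem} shows that no division of a coalition into nonempty voting and incognito parts can be omitted from $\Phi^+$.

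\subsection{Literature Review}

Modality $\S$ comes from Pauly's coalition logic~\cite{p02}, for which Pattinson and Schr\"oder proved interpolation~\cite{ps10}. Murai, Liu, and Sano proved interpolation for S5 with distributed knowledge~\cite{mls26}. Olkhovikov showed that it fails in stit logic with more than three agents~\cite{o18}. Each of these results concerns a fixed language.

The ingredients of $\Phi^+$ have precedents. The coalition that knows is separated from the coalition that acts in the constructive knowledge of Jamroga and {\AA}gotnes~\cite{ja07} and in the second-order know-how of Naumov and Tao~\cite{nt18second}. Wang's know-how modality~\cite{w18} has one precondition and one postcondition, whereas our goals can impose several such pairs on the same action.

Least extensions with interpolation were found by ten Cate for several extended modal languages~\cite{tc05} and by ten Cate and Comer for fragments of first-order logic~\cite{tcc24}. Like them, we force a formula into a language by placing it between two formulae with different auxiliary symbols. The closest analogue of Theorem~\ref{arity theorem} is in abstract model theory, where Hella~\cite{h89} and Hella and Luosto~\cite{hl92} used arity hierarchies of generalized quantifiers to show that certain definability closures are not finitely generated. We know of no earlier arity bound or least-extension theorem for a logic of strategies.

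Our proofs borrow three further ideas. Hiding a parity behind symmetries is familiar from Cai, F\"urer, and Immerman~\cite{cfi92}. Amalgamating two saturated models along modal equivalence is a standard route to interpolation~\cite{anb98,m95}. Votes that carry a key come from the canonical model of~\cite{nt18}; we divide the key among the agents.

\subsection{Outline}

Section~\ref{syntax section} defines the languages. Section~\ref{arity section} proves the lower bound. Section~\ref{interpolation section} proves interpolation for $\Phi^+$ and for the two fragments. Section~\ref{least section} proves that $\Phi^+$ is least, and Section~\ref{conclusion section} concludes.

\section{Syntax and Semantics}\label{syntax section}

Fix a finite nonempty set of agents $\A$ and a countably infinite set of propositional variables. Subsets of $\A$ are called coalitions. Our models are the epistemic transition systems of~\cite{nt18}.

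\begin{definition}
A frame $F=(W,\{\sim_a\}_{a\in\A},V,M)$ consists of a set of states $W$, equivalence relations $\sim_a$ on $W$, a nonempty set of votes $V$, and a mechanism $M\subseteq W\times V^\A\times W$ such that for all $u$ and $\s$ there is $v$ with $(u,\s,v)\in M$. The frame is deterministic if $v$ is always unique. A system is a frame with a valuation that assigns a set of states to each variable.
\end{definition}

For a coalition $C$, write $u\sim_C v$ if $u\sim_a v$ for all $a\in C$. Thus, $\sim_\varnothing$ relates all states. A profile of a coalition $D$ is an element $\s$ of $V^D$. We write $u\to_\s v$ if $(u,\s',v)\in M$ for some $\s'\in V^\A$ that extends $\s$, and we call any such pair $(u,v)$ a transition.

To treat $\S$ and $\H$ together, let $\Omega$ be $\A$ with one new element added, which can be thought of as nature. An {\em observer} is either a coalition or the set $\Omega$. Relation $\sim_\Omega$ is equality. For a state $w$, an observer $E$, and a profile $\s$ of any coalition, let
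$$
\Tr(w,E,\s)=\{(u,v)\mid w\sim_E u\mbox{ and }u\to_\s v\}.
$$
In a frame this set is never empty. Also,
\begin{equation}\label{mono}
\Tr(w,E,\s)\subseteq\Tr(w,E',\s')\quad\mbox{if $E'\subseteq E$ and $\s$ extends $\s'$.}
\end{equation}

\begin{definition}
Formulae $\phi$ and goals $\tau$ of language $\Phi^+$ are given by
\begin{align*}
\phi&:=p\mid\bot\mid\neg\phi\mid\phi\to\phi\mid\H^E_D\tau,\\
\tau&:=\now\phi\mid\nxt\phi\mid\neg\tau\mid\tau\to\tau,
\end{align*}
where $E$ is an observer and $D\subseteq E$ is a coalition. Formulae are evaluated at states and goals at pairs of states. Variables and Boolean connectives have their usual meaning, and
\begin{enumerate}
\item $(u,v)\Vdash\now\phi$ if $u\Vdash\phi$,
\item $(u,v)\Vdash\nxt\phi$ if $v\Vdash\phi$,
\item $w\Vdash\H^E_D\tau$ if, for some $\s\in V^D$, all pairs in $\Tr(w,E,\s)$ satisfy $\tau$.
\end{enumerate}
\end{definition}

We call a profile as in item 3 a {\em witness}. The trimodal language $\Phi$ of~\cite{nt18} is the part of $\Phi^+$ that uses only
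$$
\K_C\phi=\H^C_\varnothing\,\now\phi,\qquad
\S_C\phi=\H^\Omega_C\,\nxt\phi,\qquad
\H_C\phi=\H^C_C\,\nxt\phi.
$$
These have the same meaning as in~\cite{nt18}. We take $\bot$ as primitive only so that there are formulae without variables.

\begin{lemma}\label{basic lemma}
\begin{enumerate}
\item If $E'\subseteq E$ and $w\sim_E u$, then $w$ and $u$ agree on $\H^{E'}_D\tau$.
\item Let $n\ge0$, let $D_1,\dots,D_n$ be pairwise disjoint with union $D$, and let $E_1,\dots,E_n\subseteq E$. If $w\Vdash\H^{E_i}_{D_i}\tau_i$ for each $i$, then $w\Vdash\H^E_D\bigwedge_i\tau_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
In item 1, $\Tr(w,E',\s)=\Tr(u,E',\s)$ for every $\s$. In item 2, the union of the witnesses is a witness by~(\ref{mono}).
\end{proof}

By passing to conjunctive normal form, every goal $\tau$ can be written as
\begin{equation}\label{normal}
\textstyle\bigwedge_{i\le n}(\now\alpha_i\to\nxt\beta_i),
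\end{equation}
where $\alpha_i$ and $\beta_i$ are Boolean combinations of the formulae from which $\tau$ is built. Formula $\H^\Omega_D\tau$ is then equivalent to
\begin{equation}\label{omega}
\bigvee_{I\subseteq\{1,\dots,n\}}\Big(\bigwedge_{i\notin I}\neg\alpha_i\wedge\S_D\bigwedge_{i\in I}\beta_i\Big).
\end{equation}

A goal is {\em basic} if it is a Boolean combination of the goals $\now p_i$ and $\nxt p_i$ for $i\le k$. For such a goal, let $\tau[\bar q]$ be the formula obtained by replacing each $\now p_i$ with $q_i$ and each $\nxt p_i$ with $p_i$.

\begin{lemma}\label{log lemma}
Let $\tau$ be basic, $w\Vdash\Log_C(\bar q)$, and $w\sim_C u$. Then a transition $(u,v)$ satisfies $\tau$ iff $v\Vdash\tau[\bar q]$.
\end{lemma}
\begin{proof}
By~(\ref{log}), $u\Vdash p_i$ iff $v\Vdash q_i$.
\end{proof}

We now define arbitrary extensions of $\Phi$. An {\em automorphism} of a frame consists of a permutation $g$ of $W$ and a permutation $h$ of $V$ such that $u\sim_a v$ iff $g(u)\sim_a g(v)$, and $(u,\s,v)\in M$ iff $(g(u),h\circ\s,g(v))\in M$.

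\begin{definition}\label{modality}
A modality $O$ of arity $r$ assigns to each frame $F$ a function $O_F:\mathcal{P}(W)^r\to\mathcal{P}(W)$ such that
$$O_F(gX_1,\dots,gX_r)=g\,O_F(X_1,\dots,X_r)$$
for every automorphism $(g,h)$ of $F$.
\end{definition}

\begin{definition}
For a collection $\Ops$ of modalities, language $\Phi[\Ops]$ adds to the grammar of $\Phi$ the formulae $O(\phi_1,\dots,\phi_r)$ for $O\in\Ops$. The truth set of such a formula is the value of $O_F$ on the truth sets of $\phi_1,\dots,\phi_r$.

Language $\Phi^\infty[\Ops]$ also allows conjunctions of arbitrary sets of formulae and formulae $\mu p.\phi$, in which $p$ is bound. The truth set of $\mu p.\phi$ is the union of the ordinal-indexed sequence $X_\xi=\bigcup_{\zeta<\xi}\phi(X_\zeta)$, where $\phi(X)$ is the truth set of $\phi$ when $p$ is assigned $X$.
\end{definition}

When $\phi$ is monotone in $p$, this is the usual least fixed point. Any formula of $\Phi^+$ in $k$ variables defines a modality of arity $k$. In particular, $\Phi^+$ can be identified with $\Phi[\Ops^+]$, where $\Ops^+$ consists of the modalities defined by the formulae $\H^E_D\tau$ with basic $\tau$, for all $k$.

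\begin{definition}
A formula is valid if it holds at all states of all systems. An interpolant for $\phi\to\psi$ is a formula $\theta$ such that $\phi\to\theta$ and $\theta\to\psi$ are valid and every free variable of $\theta$ is free in both $\phi$ and $\psi$. A language has interpolation if it contains an interpolant for each of its valid implications.
\end{definition}

\section{Arity Lower Bound}\label{arity section}

Fix an agent $a$. By Lemma~\ref{log lemma}, under either of the assumptions $\Log_a(\bar q)$ and $\Log_a(\bar q')$, the corresponding know-how formula in $\phi_k$ or $\psi_k$ is equivalent to
$$
\H^{\{a\}}_{\{a\}}\textstyle\bigwedge_{i\le k}(\now p_i\leftrightarrow\nxt p_i).
$$
Hence, $\phi_k\to\psi_k$ is valid and has an interpolant that uses one modality of arity $k$. This section shows that the arity cannot be lowered.

\begin{theorem}\label{arity theorem}
Let $k\ge2$, and let $\Ops$ be any collection of modalities, in the sense of Definition~\ref{modality}, of arity less than $k$. Then $\phi_k\to\psi_k$ has no interpolant in $\Phi^\infty[\Ops]$. This remains true if validity is replaced with validity on one finite deterministic frame $F_k$.
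\end{theorem}

\subsection{The Control Panel}

Let $B=\{0,1\}^k$. Elements of $B$ serve both as {\em colors}, which are positions of the switches, and as names for the internal conditions of the panel. A permutation $x$ of $B$ tells which color goes with which condition. The technician knows $x$ but not the condition. Her buttons are the even permutations.

\begin{definition}
Frame $F_k$ is defined as follows.
\begin{enumerate}
\item The states are the sources $(x,j)$, where $x$ is a permutation of $B$ and $j\in B$, and the sinks $\langle j,b\rangle$, where $j,b\in B$.
\item For each agent, two different states are indistinguishable iff they are sources with the same permutation.
\item The votes are the even permutations of $B$.
\item If agent $a$ votes $y$, then source $(x,j)$ moves to sink $\langle j,y(j)\rangle$, regardless of the other votes. Each sink moves to itself.
\end{enumerate}
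The color of $(x,j)$ is $x(j)$, and the color of $\langle j,b\rangle$ is $b$.
\end{definition}

Throughout this section, $p_i$ is true at the states whose color has $i$-th bit $1$.

\begin{lemma}\label{parity lemma}
Suppose that the free variables of $\theta$ are among $p_1,\dots,p_k$ and that $\phi_k\to\theta$ and $\theta\to\psi_k$ are valid on $F_k$. Then $(x,j)\Vdash\theta$ iff $x$ is even.
\end{lemma}
\begin{proof}
Fix $x$. Make $q_i$ and $q'_i$ true at exactly those sinks $\langle j',b\rangle$ for which $x(j')$ has $i$-th bit $1$. This choice does not affect $\theta$. Both $\Log_a(\bar q)$ and $\Log_a(\bar q')$ now hold at $(x,j)$. A vote $y$ is a witness for either of the two know-how formulae at $(x,j)$ iff $y(j')=x(j')$ for all $j'$. Such a vote exists iff $x$ is even. Thus, $\phi_k$ holds at $(x,j)$ if $x$ is even, and $\psi_k$ fails there if $x$ is odd.
\end{proof}

\subsection{Plain Sets}

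\begin{definition}
A set of states of $F_k$ is plain if it does not separate two sources of the same color or two sinks of the same color.
\end{definition}

\begin{lemma}\label{plain lemma}
If $k\ge2$, modality $O$ has arity $r<k$, and sets $X_1,\dots,X_r$ are plain, then $Y=O_{F_k}(X_1,\dots,X_r)$ is plain.
\end{lemma}
\begin{proof}
By Definition~\ref{modality}, an automorphism that preserves each $X_i$ preserves $Y$. We use two kinds of automorphisms.

First, for an even permutation $e$ of $B$, consider the map
$$
(x,j)\mapsto(xe^{-1},e(j)),\qquad\langle j,b\rangle\mapsto\langle e(j),b\rangle,\qquad y\mapsto ye^{-1}.
$$
It preserves indistinguishability. It preserves the mechanism because vote $ye^{-1}$ moves $(xe^{-1},e(j))$ to $\langle e(j),y(j)\rangle$. It also preserves colors, so it preserves each $X_i$ and hence $Y$. Since $|B|\ge4$, the even permutations act transitively on $B$. Thus, $Y$ does not separate sinks of the same color. If $x(j)=x'(j')$ and permutations $x$ and $x'$ have the same parity, then $e=(x')^{-1}x$ is even and takes $(x,j)$ to $(x',j')$. Thus, $Y$ does not separate sources of the same color and the same parity.

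Second, fix a color $c$. Label each color with the set of those $i\le r$ for which $X_i$ contains the sources of that color. There are at most $2^{k-1}$ labels, and $2^{k-1}<2^k-1$. Hence, two distinct colors other than $c$ have the same label. Let $t$ be the transposition of these two colors. Map each source $(x,j)$ to $(tx,j)$, and fix all sinks and all votes. This is an automorphism, because the transitions from $(x,j)$ do not depend on $x$. It preserves each $X_i$ by the choice of $t$, so it preserves $Y$. It takes a source of color $c$ to a source of color $c$ of the opposite parity. Together with the previous paragraph, this shows that $Y$ does not separate sources of color $c$.
\end{proof}

\subsection{Lower Bound: the Final Step}

We claim that every formula of $\Phi^\infty[\Ops]$ has a plain truth set whenever its free variables are assigned plain sets. The proof is by induction on the formula. Plain sets are closed under complements and arbitrary unions, which covers the Boolean connectives. Lemma~\ref{plain lemma} covers the members of $\Ops$ and the unary modalities $\K_C$, $\S_C$, and $\H_C$. For $\mu p.\phi$, every stage $X_\xi$ is plain by induction on $\xi$, and so is their union.

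Variables $p_1,\dots,p_k$ are assigned plain sets. Hence, an interpolant would have a plain truth set. Each color occurs at sources of both parities, so this contradicts Lemma~\ref{parity lemma}. Theorem~\ref{arity theorem} is proved.

\begin{corollary}
If the arities of the modalities in $\Ops$ are bounded, then neither $\Phi[\Ops]$ nor $\Phi^\infty[\Ops]$ has interpolation.
\end{corollary}

\section{Interpolation}\label{interpolation section}

\begin{theorem}\label{interpolation theorem}
Language $\Phi^+$ has interpolation.
\end{theorem}

Suppose that $\phi,\psi\in\Phi^+$ and that $\phi\to\psi$ has no interpolant in $\Phi^+$. We will construct a state that satisfies $\phi\wedge\neg\psi$. Call a formula or a goal {\em shared} if each of its variables occurs in both $\phi$ and $\psi$.

\subsection{Matching Strategies}

Because $\A$ is finite, a system is a first-order structure with two sorts, states and votes, in which $M$ has arity $|\A|+2$. Being a system is a first-order property, and formulae and goals have first-order translations. We use two classical facts~\cite{ck90}: the compactness theorem, and the existence of an $\omega$-saturated elementary extension of any structure. In an $\omega$-saturated structure, a set of first-order conditions on finitely many variables, with finitely many parameters, has a solution if each of its finite subsets does.

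\begin{lemma}\label{separation lemma}
There are $\omega$-saturated systems $T_1$ and $T_2$ with states $w_1$ and $w_2$ that satisfy the same shared formulae and such that $w_1\Vdash\phi$ and $w_2\nVdash\psi$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the set of shared consequences of $\phi$. It is closed under conjunction and contains no interpolant. By compactness, some state $w_2$ satisfies $\Gamma\cup\{\neg\psi\}$. Let $\Delta$ be the set of shared formulae true at $w_2$. If $\Delta\cup\{\phi\}$ were unsatisfiable, compactness would give $\delta\in\Delta$ with $\neg\delta\in\Gamma$, which is impossible. So some state $w_1$ satisfies $\Delta\cup\{\phi\}$. Pass to $\omega$-saturated elementary extensions of the two systems.
\end{proof}

Fix these systems, and let $V_1$ and $V_2$ be their sets of votes. Let $Z$ be the set of all pairs $z=(z_1,z_2)$ of states of $T_1$ and $T_2$ that satisfy the same shared formulae. For $y,z\in Z$, write $z\sim_E y$ if $z_j\sim_E y_j$ for both $j$. Write $z\to y$ if $(z_j,y_j)$ is a transition of $T_j$ for both $j$.

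\begin{lemma}\label{transfer lemma}
Let $z\in Z$, let $E$ be an observer, and let $D\subseteq E$ be a coalition. For each $\s_2\in V_2^D$ there is $\s_1\in V_1^D$ with the following property. For every $(y_1,y'_1)\in\Tr(z_1,E,\s_1)$ there is $(y_2,y'_2)\in\Tr(z_2,E,\s_2)$ such that $(y_1,y_2)\in Z$ and $(y'_1,y'_2)\in Z$. The same holds with the roles of the two systems exchanged.
\end{lemma}
\begin{proof}
Let $\Theta$ be the set of shared goals that hold throughout $\Tr(z_2,E,\s_2)$. It is closed under conjunction. For each $\tau\in\Theta$, the shared formula $\H^E_D\tau$ holds at $z_2$ and hence at $z_1$. A profile is a finite tuple of votes. Thus, by the saturation of $T_1$, there is one profile $\s_1\in V_1^D$ such that all goals in $\Theta$ hold throughout $\Tr(z_1,E,\s_1)$.

Take $(y_1,y'_1)$ in this set, and let $\Delta$ be the set of shared goals that it satisfies. If $\delta\in\Delta$, then $\neg\delta\notin\Theta$, so some pair in $\Tr(z_2,E,\s_2)$ satisfies $\delta$. Set $\Delta$ is closed under conjunction. By the saturation of $T_2$, some $(y_2,y'_2)\in\Tr(z_2,E,\s_2)$ satisfies all of $\Delta$. The two pairs then agree on $\now\chi$ and $\nxt\chi$ for every shared formula $\chi$.
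\end{proof}

The next lemma lets one part of a coalition follow a strategy from $T_1$ while another part follows a strategy from $T_2$. Its proof transfers the strategy of a part relative to the knowledge of the whole observer, which is where incognito members are used. The goals in the lemma need not be shared.

\begin{lemma}\label{joint lemma}
Let $z\in Z$ and $i\in\{1,2\}$. Let $D_1$ and $D_2$ be disjoint subsets of a coalition $D\subseteq E$. Suppose that $z_j\Vdash\H^E_{D_j}\tau_j$ for both $j$ and that $z_i\nVdash\H^E_D\tau$. Then there are $y,y'\in Z$ such that $z\sim_E y\to y'$, $(y_j,y'_j)\Vdash\tau_j$ for both $j$, and $(y_i,y'_i)\nVdash\tau$.
\end{lemma}
\begin{proof}
By symmetry, assume that $i=1$. Let $\s_j\in V_j^{D_j}$ be the two witnesses. Apply Lemma~\ref{transfer lemma} to $\s_2$ to obtain $\mathbf{t}\in V_1^{D_2}$. Extend $\s_1\cup\mathbf{t}$ to a profile $\s\in V_1^D$. Since $z_1\nVdash\H^E_D\tau$, some $(y_1,y'_1)\in\Tr(z_1,E,\s)$ falsifies $\tau$.

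By~(\ref{mono}), this pair belongs to $\Tr(z_1,E,\s_1)$, so it satisfies $\tau_1$. It also belongs to $\Tr(z_1,E,\mathbf{t})$, so it has a matching pair $(y_2,y'_2)\in\Tr(z_2,E,\s_2)$. The latter satisfies $\tau_2$. Take $y=(y_1,y_2)$ and $y'=(y'_1,y'_2)$.
\end{proof}

\subsection{Amalgamated Epistemic Transition System}

A state of the new system is an element of $Z$ together with a secret number for each member of $\Omega$. An agent sees only her own number. To use a strategy that is known to an observer $E$, the voters must quote the numbers of all members of $E$. This keeps the strategy from less informed observers.

\begin{definition}
Let $W=Z\times\mathbb{N}^\Omega$. Let $(z,\kappa)\sim_a(y,\lambda)$ if $z\sim_a y$ and $\kappa(a)=\lambda(a)$. A variable of $\phi$ holds at $(z,\kappa)$ iff it holds at $z_1$. Any other variable holds at $(z,\kappa)$ iff it holds at $z_2$.
\end{definition}

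For every observer $E$, including $\varnothing$ and $\Omega$, we have $(z,\kappa)\sim_E(y,\lambda)$ iff $z\sim_E y$ and $\kappa|_E=\lambda|_E$.

\begin{definition}
A ballot is a triple $(j,\H^E_D\tau,\eta)$, where $j\in\{1,2\}$, formula $\H^E_D\tau\in\Phi^+$ has $D\neq\varnothing$, and $\eta\in\mathbb{N}^E$. We call $\eta$ the key of the ballot. Set $V$ consists of all ballots and one blank vote.
\end{definition}

\begin{definition}
Ballot $(j,\H^E_D\tau,\eta)$ passes at state $(z,\kappa)$ under $\s\in V^\A$ if
\begin{enumerate}
\item every member of $D$ casts this ballot in $\s$,
\item $\eta=\kappa|_E$, and
\item $z_j\Vdash\H^E_D\tau$.
\end{enumerate}
Let $((z,\kappa),\s,(y,\lambda))\in M$ if $z\to y$ and $(z_j,y_j)\Vdash\tau$ for every ballot $(j,\H^E_D\tau,\eta)$ that passes at $(z,\kappa)$ under $\s$.
\end{definition}

\begin{lemma}\label{spoil lemma}
Let $(z,\kappa)\in W$ and $z_i\nVdash\H^E_D\tau$. For every $\s\in V^D$, set $\Tr((z,\kappa),E,\s)$ contains a pair $((y,\lambda),(y',\lambda))$ such that $(y_i,y'_i)\nVdash\tau$.
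\end{lemma}
\begin{proof}
Extend $\s$ to $\s'\in V^\A$ with blank votes. Choose a number $N$ that is not a value of any of the finitely many keys in $\s$. Let $\lambda$ agree with $\kappa$ on $E$ and equal $N$ on $\Omega\setminus E$.

Consider any $y\in Z$ with $z\sim_E y$ and any ballot $(j,\H^{E'}_{D'}\tau',\eta)$ that passes at $(y,\lambda)$ under $\s'$. Agents outside $D$ vote blank, so $D'\subseteq D$. Since $D'\neq\varnothing$, the ballot occurs in $\s$. Hence, $\eta=\lambda|_{E'}$ does not take the value $N$, which gives $E'\subseteq E$. By item 1 of Lemma~\ref{basic lemma}, the set $P$ of the ballots that pass at $(y,\lambda)$ under $\s'$ is therefore the same for all $y\sim_E z$.

Each agent casts one vote, so different ballots in $P$ have disjoint coalitions $D'$. In particular, $P$ is finite. Let $D_j$ be the union of the coalitions, and $\tau_j$ the conjunction of the goals, of the ballots in $P$ with first component $j$. Then $D_1$ and $D_2$ are disjoint subsets of $D$. Also, $z_j\Vdash\H^E_{D_j}\tau_j$ by item 2 of Lemma~\ref{basic lemma}. Take $y$ and $y'$ from Lemma~\ref{joint lemma}. Then $(z,\kappa)\sim_E(y,\lambda)$, $((y,\lambda),\s',(y',\lambda))\in M$, and $(y_i,y'_i)\nVdash\tau$.
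\end{proof}

\begin{lemma}
Tuple $(W,\{\sim_a\}_{a\in\A},V,M)$ is a frame.
\end{lemma}
\begin{proof}
We need a next state for each $(z,\kappa)$ and each $\s\in V^\A$. Since $T_1$ is a system, $z_1\nVdash\H^\Omega_\A\,\nxt\bot$. Apply Lemma~\ref{spoil lemma}, recalling that $\sim_\Omega$ is equality.
\end{proof}

\begin{lemma}\label{truth lemma}
Suppose that either $i=1$ and all variables of $\chi\in\Phi^+$ occur in $\phi$, or $i=2$ and all of them occur in $\psi$. Then $(z,\kappa)\Vdash\chi$ iff $z_i\Vdash\chi$.
\end{lemma}
\begin{proof}
We use induction on $\chi$. The statement holds for variables because $z_1$ and $z_2$ agree on the shared ones. The Boolean cases are immediate. Let $\chi=\H^E_D\tau$. By the induction hypothesis, a pair $((y,\lambda),(y',\lambda'))$ satisfies $\tau$ iff $(y_i,y'_i)$ does.

\noindent$(\Rightarrow)$ If $z_i\nVdash\chi$, then by Lemma~\ref{spoil lemma} no profile is a witness for $\chi$ at $(z,\kappa)$.

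\noindent$(\Leftarrow)$ Let $z_i\Vdash\chi$. Let $\s\in V^D$ be the profile in which each member of $D$ casts $(i,\chi,\kappa|_E)$. Take any $((y,\lambda),(y',\lambda'))\in\Tr((z,\kappa),E,\s)$. If $D=\varnothing$, then $(y_i,y'_i)$ satisfies $\tau$ because it is a transition of $T_i$ and $z_i\sim_E y_i$. If $D\neq\varnothing$, then the ballot passes at $(y,\lambda)$ under every extension of $\s$, because $\lambda|_E=\kappa|_E$ and $y_i\Vdash\chi$ by Lemma~\ref{basic lemma}. So again $(y_i,y'_i)\Vdash\tau$. Thus, $\s$ is a witness.
\end{proof}

\subsection{Interpolation: the Final Step}

By Lemma~\ref{separation lemma}, $(w_1,w_2)\in Z$. By Lemma~\ref{truth lemma}, state $((w_1,w_2),\kappa)$ satisfies $\phi\wedge\neg\psi$ for any $\kappa$. Hence, $\phi\to\psi$ is not valid. This proves Theorem~\ref{interpolation theorem}.

An interpolant in $k$ variables itself defines a modality of arity $k$. Together with Theorem~\ref{arity theorem}, this gives the exact bound.

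\begin{corollary}
Let $k\ge2$. The least $r$ such that modalities of arity at most $r$ supply interpolants for all valid implications of $\Phi$ with $k$ shared variables is $r=k$.
\end{corollary}

\subsection{Bimodal Fragments}

\begin{theorem}\label{bimodal theorem}
The fragment of $\Phi$ without $\H$ has interpolation. So does the fragment of $\Phi$ without $\S$.
\end{theorem}
\begin{proof}
For each fragment, we define a translation $\theta\mapsto\theta^*$ of $\Phi^+$ into the fragment that introduces no variables. We also turn each system $T$ into a system $T'$ whose states are copies of the states of $T$. For every copy $w'$ of a state $w$, we will have:
\begin{itemize}
\item[(i)] $w$ and $w'$ agree on all formulae of the fragment,
\item[(ii)] $w'\Vdash\theta$ iff $w\Vdash\theta^*$, for each $\theta\in\Phi^+$.
\end{itemize}
This suffices. Indeed, a valid implication of the fragment has an interpolant $\theta\in\Phi^+$ by Theorem~\ref{interpolation theorem}, and then $\theta^*$ is an interpolant by (i) and (ii). Both translations fix variables and commute with the Boolean connectives. We take goals in form~(\ref{normal}). In each case, (i) and (ii) follow by induction from the description of the sets $\Tr$ in $T'$.

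\smallskip\noindent{\em Case 1: no $\H$.} We let nature relabel the votes in secret. The copies of $w$ are the pairs $(w,g)$, where $g=\{g_a\}_{a\in\A}$ is a tuple of permutations of $V$. Indistinguishability and the valuation depend only on the first component. Let $((u,g),\s,(v,g'))\in M'$ if $(u,\{g_a(s_a)\}_{a\in\A},v)\in M$.

At a single state the votes are merely renamed, so the meaning of $\S_D$ is unchanged. Translate $\H^\Omega_D\tau$ by~(\ref{omega}) with $\alpha_i^*$ and $\beta_i^*$ in place of $\alpha_i$ and $\beta_i$. If $C$ is a coalition, then for any profile $\s$ the set $\Tr((w,g),C,\s)$ projects onto the set of {\em all} transitions $(u,v)$ of $T$ with $w\sim_C u$, because some copy of $u$ relabels $\s$ as any desired profile. So let
$$(\H^C_D\tau)^*=\K_C\textstyle\bigwedge_i(\alpha_i^*\to\S_\varnothing\beta_i^*).$$

\noindent{\em Case 2: no $\S$.} For $\s\in V^D$, let $\Out(w,\s)$ be the set of second components of the pairs in $\Tr(w,D,\s)$, computed in $T$. This set is nonempty and depends on $w$ only through its $\sim_D$-class. By~(\ref{mono}), it can only shrink when $\s$ is extended to a larger coalition. System $T'$ has the states, indistinguishability, and valuation of $T$, and one additional blank vote. For a profile $\s$ in $T'$, let $\s^\circ$ be its restriction to the agents who do not vote blank. Let $(u,\s,v)\in M'$ if $v\in\Out(u,\s^\circ)$.

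Let $\s$ be a profile in $T'$ of a coalition $D\subseteq E$. The agents outside $D$ allow the most outcomes by voting blank. Hence, in $T'$,
$$\Tr(w,E,\s)=\{u\mid w\sim_E u\}\times\Out(w,\s^\circ).$$
Replacing the blank votes in $\s$ with votes from $V$ can only shrink this set, so witnesses can be taken in $V^D$. Thus, $\K_C$ and $\H_C$ have the same meaning in $T'$ as in $T$. Reading $\K_\Omega\alpha$ as $\alpha$, we obtain (ii) by letting
$$(\H^E_D\tau)^*=\bigvee_{I\subseteq\{1,\dots,n\}}\Big(\bigwedge_{i\notin I}\K_E\neg\alpha_i^*\wedge\H_D\bigwedge_{i\in I}\beta_i^*\Big).$$
\end{proof}

\section{Minimality}\label{least section}

An implication can have many nonequivalent interpolants. In this section we show that, among stable modalities, those of $\Phi^+$ are nevertheless unavoidable.

\subsection{Stable Modalities}

\begin{definition}
Let frames $F'$ and $F$ have the same votes. A splitting is a surjection $f:W'\to W$ such that
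\begin{enumerate}
\item $u\sim'_a v$ iff $f(u)\sim_a f(v)$, and
\item $f$ maps $\{v\mid(u,\s,v)\in M'\}$ onto $\{x\mid(f(u),\s,x)\in M\}$, for all $u\in W'$ and $\s\in V^\A$.
\end{enumerate}
\end{definition}

\begin{definition}
Frame $F^?$ is obtained from $F$ by adding a new vote $?$, called abstention. Its mechanism $M^?$ contains $(u,\s,v)$ if $(u,\mathbf{t},v)\in M$ for some $\mathbf{t}\in V^\A$ that agrees with $\s$ on the agents who do not abstain.
\end{definition}

\begin{definition}
Modality $O$ is stable if $O_{F^?}=O_F$ for every frame $F$, and
$O_{F'}(f^{-1}X_1,\dots,f^{-1}X_r)=f^{-1}O_F(X_1,\dots,X_r)$
for every splitting $f$ from $F'$ to $F$.
\end{definition}

\begin{lemma}\label{stable lemma}
All modalities in $\Ops^+$, including $\K_C$, $\S_C$, and $\H_C$, are stable.
\end{lemma}
\begin{proof}
A splitting $f$ maps $\Tr(w,E,\s)$ onto $\Tr(f(w),E,\s)$, so $w$ and $f(w)$ have the same witnesses. If nobody abstains in $\s$, then $\Tr(w,E,\s)$ is the same in $F^?$ as in $F$. Replacing the abstentions in a profile with votes from $V$ can only shrink this set. Thus, a witness exists in $F^?$ iff one exists in $F$.
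\end{proof}

\begin{theorem}\label{least theorem}
Let $\Ops$ be a collection of stable modalities such that every valid implication of $\Phi$ has an interpolant in $\Phi[\Ops]$. Then every formula of $\Phi^+$ is equivalent to a formula of $\Phi[\Ops]$.
\end{theorem}
\begin{proof}
Language $\Phi[\Ops]$ is closed under substitution. So it suffices to express $\chi=\H^E_D\tau$ for a basic goal $\tau$ in variables $p_1,\dots,p_k$. If $E=\Omega$, use~(\ref{omega}). Otherwise, $E$ is a coalition $C$. With fresh variables $\bar q$, $\bar q'$, $r$, and $r'$, let
\begin{align*}
\phi&=\Log_C(\bar q)\wedge\K_C\S_\varnothing r\wedge\H_D(r\to\tau[\bar q]),\\
\psi&=\big(\Log_C(\bar q')\wedge\H_{C\setminus D}\,r'\big)\to\H_C(r'\wedge\tau[\bar q']).
\end{align*}
By~(\ref{mono}) and Lemma~\ref{log lemma}, if $\phi$ holds, then a witness for its last conjunct is a witness for $\chi$. For the same reasons, if $\Log_C(\bar q')$ holds, then the union of witnesses for $\chi$ and $\H_{C\setminus D}\,r'$ is a witness for $\H_C(r'\wedge\tau[\bar q'])$. Thus, $\phi\to\chi$ and $\chi\to\psi$ are valid. Let $\theta\in\Phi[\Ops]$ be an interpolant for $\phi\to\psi$. Its variables are among $p_1,\dots,p_k$. We show that $\theta$ is equivalent to $\chi$.

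Fix a state $w$ of a system with frame $F$. We build a frame $F'$ whose states record the previous state and whether all of $C\setminus D$ abstained. Its set of states is $W\times W\times\{0,1\}$, its votes are those of $F^?$, and indistinguishability depends only on the first component. Let $((u,v,b),\s,(u',v',b'))\in M'$ if
\begin{enumerate}
\item $(u,\s,u')\in M^?$ and $v'=u$, and
\item $b'=1$ exactly when every member of $C\setminus D$ abstains in $\s$.
\end{enumerate}
The first projection is a splitting from $F'$ to $F^?$. At state $(u,v,b)$, let $p_i$ hold iff $u\Vdash p_i$, let $q_i$ and $q'_i$ hold iff $v\Vdash p_i$, let $r$ hold iff $v\sim_C w$, and let $r'$ hold iff $b=1$.

Put $w'=(w,w,0)$. By stability and induction on formulae, each of $\theta$ and $\chi$ has the same truth value at $w'$ in $F'$, at $w$ in $F^?$, and at $w$ in $F$. By construction, $w'$ satisfies $\Log_C(\bar q)$, $\Log_C(\bar q')$, and $\K_C\S_\varnothing r$. It also satisfies $\H_{C\setminus D}\,r'$, with abstention as the witness.

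Suppose that $w'\Vdash\chi$, with witness $\s$. A pair in $\Tr(w',D,\s)$ whose second state satisfies $r$ belongs to $\Tr(w',C,\s)$. It therefore satisfies $\tau$, and its second state satisfies $\tau[\bar q]$ by Lemma~\ref{log lemma}. Hence, $w'\Vdash\phi$, and so $w'\Vdash\theta$.

Conversely, suppose that $w'\Vdash\theta$. Then $w'\Vdash\psi$, so $\H_C(r'\wedge\tau[\bar q'])$ has a witness $\s$ at $w'$. Set $\Tr(w',C,\s)$ is nonempty, and its pairs end in states that satisfy $r'$. Thus, all members of $C\setminus D$ abstain in $\s$. By Lemma~\ref{log lemma}, all pairs in this set satisfy $\tau$. Projecting to $F^?$, so do all pairs in $\Tr(w,C,\s)$. In $F^?$, an abstention allows every transition that any other vote allows, so $\Tr(w,C,\s)=\Tr(w,C,\s|_D)$. Therefore, $\s|_D$ is a witness for $\chi$ at $w$ in $F^?$.
\end{proof}

\subsection{Every Kind of Incognito Coalition Is Needed}

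Theorem~\ref{least theorem} leaves open the possibility that some of the incognito modalities are definable from the rest of $\Phi^+$. The next theorem excludes this whenever the voting part is nonempty.

\begin{theorem}\label{incognito theorem}
Let $\varnothing\neq D\subsetneq C\subseteq\A$. Some valid implication of $\Phi$ has no interpolant among the formulae of $\Phi^+$ in which $\H^C_D$ does not occur.
\end{theorem}
\begin{proof}
By Lemma~\ref{stable lemma} and Theorem~\ref{least theorem}, it suffices to show that no such formula is equivalent to $\H^C_D\,\nxt p$.

Consider a system with sources $(\kappa,b)\in\{0,1\}^C\times\{0,1\}$ and two sinks, $\mathit{win}$ and $\mathit{lose}$. Each sink moves to itself and is distinguished from every other state by all agents. Variable $p$ holds only at $\mathit{win}$, and the other variables hold nowhere. At a source, an agent $c\in C$ sees only $\kappa(c)$, and an agent outside $C$ sees the whole state. The {\em password} of $(\kappa,b)$ is $0$ if $\sum_c\kappa(c)$ is even and is $b$ otherwise. The votes are $0$, $1$, and $2$. A source can always move to $\mathit{win}$. It can also move to $\mathit{lose}$, unless all members of $D$ vote the password, or all members of $D$ and at least one other agent vote $2$.

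We evaluate $\H^E_{D'}\,\nxt p$ at a source, for $E\neq\varnothing$. If $D\nsubseteq D'$, it is false, because a member of $D\setminus D'$ can vote the wrong bit. If $D\subsetneq D'$, it is true, because all of $D'$ can vote $2$. If $D'=D$, it is true iff the password is constant on the $\sim_E$-class of the source. This always holds if $E\nsubseteq C$, never holds if $E\subsetneq C$, and for $E=C$ holds iff $\sum_c\kappa(c)$ is even. Thus, the truth value depends on the source exactly when $(E,D')=(C,D)$.

It remains to show, by induction, that a formula without $\H^C_D$ has the same truth value at all sources. Consider $\H^E_{D'}\tau$. If $E=\varnothing$, its value is the same at all states. Otherwise, by the induction hypothesis, the values of $\tau$ on $(u,\mathit{win})$ and on $(u,\mathit{lose})$ do not depend on the source $u$. Formula $\H^E_{D'}\tau$ holds at $u$ iff $(u,\mathit{win})\Vdash\tau$ and either $(u,\mathit{lose})\Vdash\tau$ or $u\Vdash\H^E_{D'}\,\nxt p$. For $(E,D')\neq(C,D)$, this does not depend on $u$.
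\end{proof}

\section{Conclusion}\label{conclusion section}

Distributed knowledge can be combined with either strategies or know-how without losing interpolation. Once all three are present, no automorphism-invariant modalities of bounded arity recover it. Among extensions by stable modalities, the least one that does is $\Phi^+$, which adds goals about change and incognito members.

The lower bound does not cover propositional quantifiers, which supply interpolants trivially, or operators that change the model. Our proof of Theorem~\ref{interpolation theorem} relies on compactness and gives no bound on the length of interpolants. We leave the question of their length open.

\end{document}
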